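\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem*{kTh}{Key-Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\J{\mathcal{J}}
\def\dx{\partial_x}
\def\ad{\mathrm{ad}}
\def\dist{\mathop{\mathrm{dist}}\nolimits}
\def\sgn{\mathop{\mathrm{sgn}}\nolimits}

\begin{document}

\begin{center}
\textbf{\Large The exact effective range of regularizations for stationary and locally optimal controls of one-dimensional time-discrete singular Allen--Cahn equations}\footnotemark[1]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\footnotetext[1]{AMS Subject Classification: 49K20, 49J40, 49J45, 35K67.\\
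Keywords: optimal control, singular diffusion, regularization, limiting optimality conditions, local minimizers, hidden state constraints.}

\noindent
{\bf Abstract.}
Kubota asked which regularizations are effective for the optimal control of singular Allen--Cahn equations. In the one-dimensional time-discrete case he gave a sufficient condition under which the adjoint equation survives outside the facets. We find the exact range in this setting, for limits of stationary and of locally optimal regularized controls. (Limits of global minimizers need no extra condition.) The adjoint equation survives for all data if and only if the locally uniform version of Kubota's condition holds. Two further conditions are necessary and sufficient for the complementarity relations on the facets and on the obstacle. The facet condition fails for $(r^4+\varepsilon^4)^{1/4}-\varepsilon$, which belongs to Kubota's class. Whenever it fails, there are $C^\infty$ data with a unique optimal control and a Cantor set of limits of local minimizers. Finally, let the initial data converge instead of being fixed. Then, among $C^3$ regularizations with bell-shaped second derivative, a condition on the third derivative characterizes those whose local minimizers have M-stationary limits off the obstacle, and no regularization guarantees strong stationarity.

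\section*{Introduction}

Let $\Omega:=(-L,L)$, $X:=L^2(\Omega)$, $Y:=H^1(\Omega)$ and $\X:=X^n$. We study the problem (OP)$_\infty$ of minimizing
\begin{equation}\label{cost}
\J_\infty(u):=\frac{M_w}{2}|w-w^\ad|_\X^2+\frac{M_u}{2}|u|_\X^2,\qquad u=[u_1,\dots,u_n]\in\X,
\end{equation}
where the state $w=[w_1,\dots,w_n]$ starts from a given $w_0$ and solves
\begin{equation}\label{AC0}
\frac{w_i-w_{i-1}}{\tau}-\dx\Bigl(\frac{\dx w_i}{|\dx w_i|}+\nu^2\dx w_i\Bigr)+\partial I_{[-1,1]}(w_i)+g(w_i)\ni M_uu_i
\end{equation}
with no-flux boundary conditions. Here $w$ is an order parameter, $u$ is a temperature, and $I_{[-1,1]}$ is the indicator function. Optimality conditions are usually obtained by regularization. One replaces $|\cdot|$ by convex $C^2$-functions $f_m$ and $\partial I_{[-1,1]}$ by monotone $C^1$-functions $K_m$, writes the adjoint system of the resulting problem (OP)$_m$, and lets $m\to\infty$.

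Ohtsuka, Shirakawa and Yamazaki \cite{OSY} did this in continuous time for one particular regularization. Kubota \cite{K} raised the question of the \emph{effective range of approximating methods}. For the scheme \eqref{AC0} he admitted general convex regularizations with
\begin{equation}\label{Kub}
f_m''\to0\ \text{ uniformly on }\{|r|\ge\lambda\},\text{ for every }\lambda>0,
\end{equation}
and proved that the adjoint equation holds in the limit on $\{\dx w_i\ne0\}$ \cite[Main Theorem 5]{K}. This leaves open whether \eqref{Kub} is needed, and whether the method can say more on the facets $\{\dx w_i=0\}$.

For global minimizers the choice of regularization is immaterial, because their limits are always optimal (Lemma \ref{L4}). But (OP)$_m$ is not convex. Its adjoint system describes all stationary controls, and descent methods look for local minimizers. We therefore regard a regularization as effective for an optimality condition if all limits of its stationary controls, or of its local minimizers, satisfy that condition. Our results are as follows.

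\begin{description}
\item[Main Theorem \ref{T1}:] A limiting system for stationary controls which does not use \eqref{Kub}. The regularization enters only through an interval of possible slopes at each value of the flux.
\item[Main Theorem \ref{T2}:] For small $\tau$, every interior point of each of these intervals is attained by a limit of local minimizers, for suitable fixed data.
\item[Main Theorem \ref{T3}:] Necessary and sufficient conditions on the regularization for the adjoint equation, for complementarity on the facets, and for complementarity on the obstacle. The first is the locally uniform version of \eqref{Kub}.
\item[Main Theorem \ref{T4}:] If the facet condition fails and $\tau$ is small, some $C^\infty$ data have a unique optimal control but a Cantor set of limits of local minimizers. This occurs within the assumptions of \cite{K}.
\item[Main Theorem \ref{T5}:] With convergent initial data, as allowed in \cite[Main Theorem 3]{K}: the exact range, among bell-shaped $C^3$ regularizations, for M-stationarity off the obstacle of limits of local minimizers; and examples showing that no regularization goes further.
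\end{description}

Sufficient conditions on general smoothing families are known for related problems. See Barbu \cite{B} and Schiela--Wachsmuth \cite{SW} for obstacle problems, and Christof--Clason--Meyer--Walther \cite{CCMW} for a nonsmooth semilinear equation. Our first two conditions together amount to \emph{gradient consistency} \cite{Ch,BHK} of the inverse flux law, and their sufficiency is proved along the same lines. The main new point is necessity. For an arbitrary given family violating one of the three conditions, we produce local minimizers with a false limit, for data independent of $m$. That second-order conditions improve C- to M-stationarity is known in finite dimensions from Scholtes \cite{Sc}. In function space one must also exclude oscillations, which we do by a $BV$-estimate. For strong stationarity obtained without regularization, see \cite{DM}.

Most of the examples rest on a Key-Theorem. It says that a wrong value of $f_m''$ at a \emph{single point} acts on local minimizers as a one-sided state constraint. This is akin to pinning in wiggly energies \cite{ACJ}. The proof combines the localization argument of Kohn--Sternberg \cite{KS} with the classical device of removing an artificial obstacle by the maximum principle.

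Sections 1 and 2 contain the setting and the auxiliary lemmas. The results are stated in Section 3. The Key-Theorem is proved in Section 4, and the Main Theorems in Sections 5--9.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We write $|\cdot|_E$ for the norm of a space $E$ and $|\cdot|_\infty$ for the supremum norm. We put $Y_0:=H_0^1(\Omega)$, $[r]^\pm:=\max\{\pm r,0\}$ and $\inf\emptyset:=\infty$. The characteristic function of a set $A$ is $1_A$. Constants $C$ do not depend on $m$.

\medskip
\noindent\underline{\textbf{\textit{Standing assumptions.}}}
\begin{description}
\item[\textmd{(A1)}] $L,\nu,M_u,M_w,C_g$ are positive constants. The function $g\in C^1(\R)$ has a locally Lipschitz derivative, and $g'\ge-C_g$.
\item[\textmd{(A2)}] $f_m\in C^2(\R)$ is convex, $f_m\ge f_m(0)=0$, $|f_m'(r)|\le C(1+|r|)$, and $f_m(r)\to|r|$ for every $r$.
\item[\textmd{(A3)}] $K_m\in C^1(\R)$ is nondecreasing and Lipschitz, $K_m=0$ on $[-1,1]$, and $|K_m(r)|\to\infty$ for $|r|>1$.
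\end{description}
The families of \cite{K} satisfy (A2) and (A3) along any sequence of parameters tending to zero. We do not assume \eqref{Kub}. By \emph{data} we mean $n\in\N$, a step size $0<\tau<1/(8(C_g+1))$, an initial value $w_0\in Y$ with $|w_0|\le1$, and a target $w^\ad\in\X$.

\medskip
\noindent\underline{\textbf{\textit{The flux form.}}}
For $m\in\N$ let $S_m$ be the inverse of $r\mapsto f_m'(r)+\nu^2r$. Then $S_m(0)=0$ and
\begin{equation}\label{chi}
\chi_m(s):=\nu^2S_m'(s)=\frac{\nu^2}{\nu^2+f_m''(S_m(s))}\in(0,1].
\end{equation}
For the singular problem we put
\[
S_\infty(s):=\nu^{-2}\sgn(s)\,[\,|s|-1]^+,\qquad\chi_\infty:=1_{\{|s|>1\}},\qquad K_\infty:=\partial I_{[-1,1]}.
\]
For $m\in\N\cup\{\infty\}$ the state-system asks for $w_i\in Y$, $\sigma_i\in Y_0$ and $\xi_i\in X$, $i=1,\dots,n$, such that
\begin{equation}\label{AC}
\begin{gathered}
\tfrac1\tau(w_i-w_{i-1})-\dx\sigma_i+\xi_i+g(w_i)=M_uu_i,\\
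\dx w_i=S_m(\sigma_i),\qquad\xi_i\in K_m(w_i).
\end{gathered}
\end{equation}
We call $(\sigma,\xi)$ a \emph{flux pair}. The cost \eqref{cost}, evaluated with this state, is $\J_m$, and (OP)$_m$ is its minimization. Local minimizers refer to the norm of $\X$. Finally we set
\[
\underline\chi(s):=\liminf_{m\to\infty,\ t\to s}\chi_m(t),\qquad
\overline\chi(s):=\limsup_{m\to\infty,\ t\to s}\chi_m(t).
\]

The setting is invariant under the \emph{reflection} which changes the signs of all states, controls and targets and replaces $f_m(r),K_m(r),g(r)$ by $f_m(-r),-K_m(-r),-g(-r)$.

\section{Auxiliary results}

\begin{lem}\label{L1}
\textup{(i)} $S_m\to S_\infty$ locally uniformly and $\chi_m\to\chi_\infty$ in $L^1_{\mathrm{loc}}(\R)$. In particular, $\underline\chi(s)=0$ for $|s|\le1$ and $\overline\chi(s)=1$ for $|s|\ge1$.

\textup{(ii)} Let $I$ be a compact interval, $z_m\to z$ in $C^1(I)$, and $\dx z\ne0$ on $I$. Then $\chi_m(z_m)\to\chi_\infty(z)$ in $L^1(I)$.
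\end{lem}

\begin{proof}
By convexity, $f_m'\to\sgn$ locally uniformly on $\R\setminus\{0\}$. If $r\ne0$ and $r<S_\infty(s)$, then $\sgn r+\nu^2r<s$, so $r<S_m(s)$ for large $m$. The same holds with the inequalities reversed. Thus $S_m\to S_\infty$ pointwise, and locally uniformly by \eqref{chi}. Consequently $\int_{-1}^1\chi_m\to0$ and $\int_{1<|s|<R}(1-\chi_m)\to0$ for every $R$. This proves (i).

In (ii), the substitution $s=z_m(x)$ gives $(\chi_m-\chi_\infty)(z_m)\to0$ in $L^1(I)$. Moreover $\chi_\infty(z_m)\to\chi_\infty(z)$ outside at most two points.
\end{proof}

The next lemma is essentially \cite[Main Theorems 1 and 2]{K}. We include a proof because \eqref{Kub} is not available here.

\begin{lem}\label{L2}
\textup{(i)} For $m\in\N\cup\{\infty\}$, the system \eqref{AC} has a solution. The state is unique, and $(u,w_0)\in\X\times X\mapsto w\in Y^n$ is Lipschitz continuous.

\textup{(ii)} Let $m_k\in\N$, with either $m_k\to m=\infty$ or $m_k\equiv m$. Let $u^k\to u$ weakly in $\X$ and $w_0^k\to w_0$ in $X$. Then the states converge in $C^1(\overline\Omega)^n$ to the state for $(m,u,w_0)$. The flux pairs are bounded in $Y_0^n\times\X$, and their weak cluster points are flux pairs of the limit.
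\end{lem}

\begin{proof}
By induction it suffices to treat one step. Write it as
\[
a(w)+\xi-\dx\sigma=h,\qquad a(r):=r/\tau+g(r)-g(0),
\]
where $a(0)=0$ and $a'\ge1$. Testing the difference of two such equations by $w-\tilde w$ gives
\[
|w-\tilde w|_X^2+\nu^2|\dx(w-\tilde w)|_X^2\le(h-\tilde h,w-\tilde w)_X.
\]
This proves uniqueness and the Lipschitz bound. For finite $m$, a solution is obtained by minimizing the associated convex coercive functional on $Y$.

For every nondecreasing $b\in C^1(\R)$ we have
\begin{equation}\label{angle}
(-\dx\sigma,b(w))_X=\int_\Omega b'(w)\,\sigma S_m(\sigma)\,dx\ge0.
\end{equation}
Also $a(w)K_m(w)\ge0$. Hence, for finite $m$,
\[
|a(w)|_X^2+|\xi|_X^2+|\dx\sigma|_X^2\le|h|_X^2.
\]
In the situation of (ii), the flux pairs are therefore bounded and $w^k$ is bounded in $H^2(\Omega)$. Along a subsequence we can pass to the limit in the equation and, by Lemma \ref{L1}, in $\dx w^k=S_{m_k}(\sigma^k)$. If $m=\infty$, the bound on $\xi^k$ and (A3) force $|w|\le1$. The inequalities $(\xi^k,w^k-z)_X\ge0$ for $|z|\le1$ then give $\xi\in K_\infty(w)$. This proves existence for $m=\infty$, and (ii) follows by uniqueness.
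\end{proof}

If $m<\infty$, or if $|w_i|<1$ on $\overline\Omega$, then $\xi_i$ is determined by $w_i$. In these cases \eqref{AC} shows that $\sigma_i\in Y_0$ is unique and depends on $(u,w_0)$ in a locally Lipschitz way. In the same cases we define the \emph{adjoint flux} of a control $u$ by
\begin{equation}\label{q}
q_i(x):=\int_{-L}^x\Bigl(\frac{p_i-p_{i+1}}\tau+g_m'(w_i)p_i-M_w(w_i-w_i^\ad)\Bigr)\,dy .
\end{equation}
Here and throughout,
\[
p:=-u,\qquad p_{n+1}:=0,\qquad g_m:=g+K_m\ \ (m\in\N),\qquad g_\infty:=g.
\]

\begin{lem}\label{L3}
Let $u,\tilde u$ be controls for the same data whose states differ only in the $i$-th component. Assume that $m<\infty$, or that $m=\infty$, $n=1$ and $|w_1|,|\tilde w_1|<1$ on $\overline\Omega$. With $v:=\tilde w_i-w_i$ and $\phi:=\tilde\sigma_i-\sigma_i$, we have
\begin{equation}\label{exp}
\begin{aligned}
\J_m(\tilde u)-\J_m(u)={}&\frac{M_u}2|\tilde u-u|_\X^2+\frac{M_w}2|v|_X^2-q_i(L)v(L)\\
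&+\int_\Omega(q_i\,\dx v+p_i\,\dx\phi)\,dx\\
&-\int_\Omega p_i\bigl(g_m(\tilde w_i)-g_m(w_i)-g_m'(w_i)v\bigr)\,dx.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Expand the squares. In the linear terms insert
\[
M_u(\tilde u_i-u_i)=v/\tau-\dx\phi+g_m(\tilde w_i)-g_m(w_i)
\]
and, if $i<n$, $M_u(\tilde u_{i+1}-u_{i+1})=-v/\tau$. Then integrate $-(\dx q_i,v)_X$ by parts.
\end{proof}

Let $m<\infty$, $c\in\R$ and $\phi\in Y_0$. Replace the $i$-th flux and state by
\begin{equation}\label{curve}
\sigma_i+t\phi,\qquad w_i(L)+tc-\int_x^LS_m(\sigma_i+t\phi)\,dy,
\end{equation}
keep the others, and define a control $u^t$ by \eqref{AC}. Then $|u^t-u|_\X=O(t)$, and \eqref{exp} gives
\begin{equation}\label{der}
\frac d{dt}\J_m(u^t)\Big|_{t=0}=-c\,q_i(L)+\int_\Omega\bigl(\nu^{-2}\chi_m(\sigma_i)q_i\phi+p_i\,\dx\phi\bigr)\,dx.
\end{equation}

\begin{defn}\label{D1}
For $m\in\N$, a control is \emph{stationary} if, for every $i$,
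\begin{equation}\label{stat}
q_i\in Y_0,\qquad p_i\in Y,\qquad\nu^2\dx p_i=\chi_m(\sigma_i)q_i.
\end{equation}
A \emph{limit of stationary controls} is a weak limit in $\X$, along a subsequence of $m$, of stationary controls of (OP)$_m$. Here $n,\tau,w^\ad$ are fixed, and the initial values $w_0^m$ converge weakly in $Y$ to $w_0$. We speak of \emph{fixed data} if $w_0^m=w_0$. \emph{Limits of local minimizers} are defined in the same way.
\end{defn}

Since \eqref{stat} means $q_i=(f_m''(\dx w_i)+\nu^2)\dx p_i$, it is exactly the optimality system of \cite[Main Theorem 4]{K}. By \eqref{der}, local minimizers are stationary.

For a control of the singular problem we consider three conditions, each required for all $i$:
\begin{description}
\item[\textmd{(C1)}] $\frac1\tau(p_i-p_{i+1})-\nu^2\dx^2p_i+g'(w_i)p_i=M_w(w_i-w_i^\ad)$ in the sense of distributions on $\{\dx w_i\ne0\}$;
\item[\textmd{(C2)}] for some flux pair, $\dx p_i=0$ in $\{|\sigma_i|<1\}$;
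\item[\textmd{(C3)}] for some flux pair, $\xi_ip_i=0$ a.e.\ in $\Omega$.
\end{description}
Condition (C1) is the characterization obtained in \cite[Main Theorem 5]{K}. Points with $|w_i|=1$ are extrema of $w_i$, so
\begin{equation}\label{incl}
\{\dx w_i\ne0\}=\{|\sigma_i|>1\}\subset O_i:=\{x\in\overline\Omega:|w_i(x)|<1\}.
\end{equation}

\begin{lem}\label{L4}
Local minimizers of $\J_\infty$ satisfy \textup{(C1)--(C3)}. Limits of global minimizers of $\J_m$ are global minimizers of $\J_\infty$.
\end{lem}

\begin{proof}
Take any flux pair. For small $|t|$, each of the following changes preserves the two constitutive relations in \eqref{AC}, and so defines a differentiable curve of controls:
\begin{itemize}
\item $(w_i+t\varphi,\ \sigma_i+t\nu^2\dx\varphi)$, with $\varphi\in C_c^\infty(\{|\sigma_i|>1\})$;
\item $\sigma_i+t\varphi$, with $\varphi\in C_c^\infty(\Omega\cap\{|\sigma_i|<1\})$;
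\item $(1+t\varphi)\xi_i$, with $\varphi\in L^\infty(\Omega)$.
\end{itemize}
The vanishing of the derivative of the cost gives (C1), (C2) and (C3), respectively. For global minimizers $u^m\rightharpoonup u$ and any $z\in\X$, Lemma \ref{L2} gives $\J_\infty(u)\le\liminf\J_m(u^m)\le\lim\J_m(z)=\J_\infty(z)$.
\end{proof}

\section{Main Theorems}

We assume (A1)--(A3) throughout. The effective ranges are described by the following conditions, where $m\to\infty$ and $\lambda\in(0,1)$ is arbitrary.
\begin{description}
\item[\textmd{(R1)}] $\sup\{f_m''(r):\lambda\le|r|\le1/\lambda\}\to0$.
\item[\textmd{(R2)}] $\inf\{f_m''(r):|f_m'(r)|\le\lambda\}\to\infty$.
\item[\textmd{(R3)}] $\inf\{K_m'(r):\lambda\le|K_m(r)|\le1/\lambda\}\to\infty$.
\item[\textmd{(R4)}] $\inf\{|f_m'''(r)|:\lambda\le f_m''(r)\le1/\lambda\}\to\infty$.
\end{description}
We use (R4) only for \emph{bell-shaped} families, meaning that $f_m\in C^3(\R)$ and $rf_m'''(r)\le0$ on $\R$.

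\begin{ex}\label{E1}
Let $\varepsilon=\varepsilon_m\downarrow0$ and $h_\varepsilon(r):=\sqrt{r^2+\varepsilon^2}-\varepsilon$.

(a) The family $h_\varepsilon$ is bell-shaped and satisfies (R1), (R2) and (R4). For (R4), note that $h_\varepsilon''$ is of order one only when $|r|$ is of order $\varepsilon^{2/3}$, and that $|h_\varepsilon'''|/h_\varepsilon''=3|r|/(r^2+\varepsilon^2)$.

(b) For $k>2$, the family $f_m(r)=(|r|^k+\varepsilon^k)^{1/k}-\varepsilon$ meets the assumptions of \cite{K}, since $|f_m'|\le1$ and $0\le f_m''(r)\le(k-1)\varepsilon^k|r|^{-k-1}$. It violates (R2), because $f_m''(0)=0$.

(c) The family $h_\varepsilon+\varepsilon^{1/4}h_{\varepsilon^{1/4}}$ is bell-shaped and satisfies \eqref{Kub} and (R2). It violates (R4): at $r=\varepsilon^{1/2}$ its second and third derivatives tend to $1$ and $-6$.

(d) (R3) holds if $K_m$ is convex on $[1,\infty)$ and concave on $(-\infty,-1]$, since then $K_m'(r)\ge|K_m(r)|/(|r|-1)$ for $|r|>1$.
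\end{ex}

The following theorem is our source of local minimizers.

\begin{kTh}
Let $w_0\in C^1(\overline\Omega)$ with $|w_0|<1$, and let $\bar u$ be a control whose singular state satisfies $|\bar w_1|<1$ on $\overline\Omega$. Denote its first flux and adjoint flux by $\bar\sigma$ and $\bar q$, and put
\[
\bar B:=\tfrac1\tau\dx(\bar w_1-w_0)+g'(\bar w_1)\dx\bar w_1.
\]
Let $s_m\to s$ and $\chi_m(s_m)\to\chi_*$ along an infinite set $\mathbb M\subset\N$. Let $I_1,\dots,I_N\subset\Omega$, $N\ge0$, be disjoint compact intervals, and let $e_l\in\{-1,1\}$. Assume:
\begin{description}
\item[\textmd{\textup{(K1)}}] $\bar u$ is a strict local minimizer of $\J_\infty$ under the constraints $e_l(\sigma_1-s)\le0$ on $I_l$, $l=1,\dots,N$;
\item[\textmd{\textup{(K2)}}] each set $Z_l:=I_l\cap\{\bar\sigma=s\}$ lies in the interior of $I_l$, and $e_l(\bar B+M_u\nu^{-2}\chi_*\bar q)>0$ on $Z_l$.
\end{description}
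Then for every $\rho>0$ there are $m_0$ and a neighborhood $\mathcal N$ of $(w_0,w^\ad)$ in $C^1(\overline\Omega)\times\X$ with the following property. For all $m\in\mathbb M$ with $m\ge m_0$ and all data in $\mathcal N$, the unconstrained functional $\J_m$ has a local minimizer within distance $\rho$ of $\bar u$.
\end{kTh}

\begin{mTh}\label{T1}
Let $u$ be a limit of stationary controls $u^m$. Then the convergence is uniform. Along a further subsequence, the flux pairs converge weakly to a flux pair $(\sigma,\xi)$ of $u$, $q_i^m\to q_i$ in $X$, and $\chi_m(\sigma_i^m)\to\theta_i$ weakly-$*$ in $L^\infty(\Omega)$. We have $q_i\in H^1_{\mathrm{loc}}(O_i)$, $\sigma_i\in C^1(O_i)$, $q_i=0$ on $O_i\cap\{\pm L\}$, and
\begin{gather}
\tfrac1\tau(p_i-p_{i+1})-\dx q_i+g'(w_i)p_i=M_w(w_i-w_i^\ad)\quad\text{in }O_i,\label{lim1}\\
\nu^2\dx p_i=\theta_iq_i,\qquad\underline\chi(\sigma_i)\le\theta_i\le\overline\chi(\sigma_i)\quad\text{a.e.\ in }\Omega,\label{lim2}\\
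\theta_i=\chi_\infty(\sigma_i)\quad\text{a.e.\ in }O_i\cap\{\dx\sigma_i\ne0\}.\label{lim3}
\end{gather}
\end{mTh}

If $O_i=\overline\Omega$, then $u$ determines $\sigma_i$ and $q_i$, and also $\theta_i$ on $\{q_i\ne0\}$. The next theorem shows that the bounds in \eqref{lim2} are optimal for every regularization.

\begin{mTh}\label{T2}
Let $s\in\R$ and $\underline\chi(s)<\vartheta<\overline\chi(s)$. For every sufficiently small $\tau$ and every $n$, there are fixed data with $w_0\in C^1(\overline\Omega)$ and a limit of local minimizers such that $O_1=\overline\Omega$ and
\[
\sigma_1=s,\qquad q_1\ne0,\qquad\theta_1=\vartheta\qquad\text{on an interval of positive length.}
\]
This limit violates \textup{(C1)} if $|s|>1$, and \textup{(C2)} if $|s|<1$. In these two cases, the same condition is violated by a limit of local minimizers for all fixed data in a neighborhood of $(w_0,w^\ad)$ in $C^1(\overline\Omega)\times\X$. This neighborhood contains polynomial data.
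\end{mTh}

\begin{mTh}[Exact effective range]\label{T3}
For each $j\in\{1,2,3\}$ the following are equivalent.
\begin{description}
\item[\textmd{\textup{(III-A)}}] \textup{(R$j$)} holds.
\item[\textmd{\textup{(III-B)}}] For all data, every limit of stationary controls satisfies \textup{(C$j$)}.
\item[\textmd{\textup{(III-C)}}] For all fixed data, every limit of local minimizers satisfies \textup{(C$j$)}.
\end{description}
\end{mTh}

\begin{mTh}[A Cantor set of limits]\label{T4}
Suppose that \textup{(R2)} fails. For every sufficiently small $\tau$ and every $n$, there are fixed data of class $C^\infty$ and a continuous injection $\omega\in\{0,1\}^\N\mapsto u^\omega\in\X$ such that:
\begin{description}
\item[\textmd{\textup{(IV-A)}}] $u^0=0$ is the unique global minimizer of $\J_\infty$;
\item[\textmd{\textup{(IV-B)}}] along one subsequence of $m$, every $u^\omega$ is a strong limit of local minimizers of $\J_m$;
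\item[\textmd{\textup{(IV-C)}}] all $u^\omega$ are Lipschitz, have the same state, and satisfy \textup{(C1)} and \textup{(C3)}, but $u^\omega$ violates \textup{(C2)} for every $\omega\ne0$.
\end{description}
\end{mTh}

\begin{rem}
For Example \ref{E1}(b) one can take the whole sequence in (IV-B). So a regularization admitted in \cite{K} produces continuum many limits which pass the test of \cite[Main Theorem 5]{K} and, by Lemma \ref{L4}, are not locally optimal. By Main Theorem \ref{T3}, none of these non-optimal controls is a limit for the hyperbola $h_\varepsilon$.
\end{rem}

Under (R1) and (R2), \eqref{lim2} determines $\theta_i$ except on $\{|\sigma_i|=1\}$. There we consider two further conditions on the triples $(\sigma,q,\theta)$ produced by Main Theorem \ref{T1}:
\begin{description}
\item[\textmd{(C4)}] $\theta_i\in\{0,1\}$ a.e.\ in $O_i\cap\{|\sigma_i|=1,\ \sigma_iq_i<0\}$;
\item[\textmd{(C5)}] $\sigma_iq_i\ge0$ a.e.\ in $O_i\cap\{|\sigma_i|=1\}$.
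\end{description}
These are the M-stationarity and strong stationarity conditions for the singular diffusion, off the obstacle. Clearly (C5) implies (C4).

\begin{mTh}\label{T5}
Let limits be understood as in Definition \ref{D1}, so that the initial values may depend on $m$.
\begin{description}
\item[\textmd{\textup{(V-A)}}] Let $\{f_m\}$ be bell-shaped. Then all limits of local minimizers, for all data, satisfy \textup{(C4)} if and only if \textup{(R4)} holds.
\item[\textmd{\textup{(V-B)}}] For every regularization, some limit of stationary controls violates \textup{(C4)}.
\item[\textmd{\textup{(V-C)}}] For every regularization, some limit of local minimizers violates \textup{(C5)}.
\end{description}
\end{mTh}

\begin{rem}
The counterexamples in Main Theorem \ref{T5} have $n=1$ and $w_0^m\to w_0$ strongly in $Y$. We do not claim them for fixed data. The counterexample for (R3) has fixed data and $n=1$. Those for (R1) and (R2) have fixed data and arbitrary $n$.
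\end{rem}

\section{Proof of Key-Theorem}

Arguing by contradiction, it suffices to take any sequence $m\to\infty$ in $\mathbb M$, together with data $(w_0^m,w^{\ad,m})\to(w_0,w^\ad)$ in $C^1(\overline\Omega)\times\X$, and to find local minimizers $u^m\to\bar u$.

\medskip
\noindent\textbf{Step 1: minimization with artificial constraints.}
Choose a closed ball $\mathcal B\subset\X$ centered at $\bar u$ on which the singular states satisfy $|w_1|<1$, and on which $\bar u$ is the only constrained minimizer in (K1). Let $\mathcal U_m$ be the set of $u\in\mathcal B$ whose flux for (OP)$_m$ satisfies
\begin{equation}\label{art}
e_l(\sigma_1-s_m)\le0\quad\text{on }I_l,\qquad l=1,\dots,N.
\end{equation}
By Lemma \ref{L2}(ii), $\mathcal U_m$ is weakly compact and $\J_m$ is weakly lower semicontinuous on it.

Take $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on all $I_l$, and put
\[
\tilde\sigma^m:=\bar\sigma+(s_m-s)\eta,\qquad\tilde w_1^m:=\bar w_1(0)+\int_0^xS_m(\tilde\sigma^m)\,dy.
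\]
Define $\tilde u_1^m$ by \eqref{AC}, and $\tilde u_i^m:=\bar u_i$ for $i\ge2$. By Lemma \ref{L1}, $\tilde w_1^m\to\bar w_1$ uniformly, so $K_m(\tilde w_1^m)=0$ for large $m$. Hence $\tilde u^m\to\bar u$, $\tilde u^m\in\mathcal U_m$ for large $m$, and $\J_m(\tilde u^m)\to\J_\infty(\bar u)$.

Let $u^m$ minimize $\J_m$ on $\mathcal U_m$. By Lemma \ref{L2}(ii), any weak cluster point $u$ lies in $\mathcal B$, satisfies the constraints of (K1), and obeys
\[
\J_\infty(u)\le\limsup_m\J_m(u^m)\le\J_\infty(\bar u).
\]
Thus $u=\bar u$. The tracking terms converge, so $\limsup|u^m|_\X\le|\bar u|_\X$, and $u^m\to\bar u$ strongly. In particular, $u^m$ is interior to $\mathcal B$ for large $m$.

\medskip
\noindent\textbf{Step 2: the constraints are not active.}
Let $\sigma^m,q^m,B^m$ be the analogues of $\bar\sigma,\bar q,\bar B$ for $u^m$. We have $w_1^m\to\bar w_1$ in $C^1(\overline\Omega)$, so the terms with $K_m$ vanish in the first step for large $m$. It follows that $\sigma^m\to\bar\sigma$, $q^m\to\bar q$ and $B^m\to\bar B$ uniformly.

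Suppose that, along a subsequence, $\sigma^m(x_m)=s_m$ for some $l$ and some $x_m\in I_l$. We may assume that $x_m$ converges, necessarily to a point of $Z_l$. By (K2), for large $m$ the point $x_m$ is interior to $I_l$, and the continuous function
\[
R^m:=B^m+M_u\nu^{-2}\chi_m(\sigma^m)q^m
\]
satisfies $e_lR^m(x_m)>0$. Only the value of $\chi_m$ at $s_m$ is used here.

Let $\phi\in C_c^\infty(\mathrm{int}\,I_l)$ with $e_l\phi\le0$. The curve \eqref{curve}, with $i=1$ and $c=0$, stays in $\mathcal U_m$ for small $t\ge0$. So the derivative \eqref{der} is nonnegative. We multiply it by $M_u$ and insert
\[
M_up_1^m=\dx\sigma^m-\tfrac1\tau(w_1^m-w_0^m)-g(w_1^m)
\]
to obtain
\[
\int_\Omega(\dx\sigma^m\,\dx\phi+R^m\phi)\,dx\ge0.
\]
This says that $e_l\dx^2\sigma^m\ge e_lR^m$ as distributions in the interior of $I_l$. Hence $e_l\sigma^m$ is strictly convex near $x_m$. But by \eqref{art} it has a local maximum at $x_m$, a contradiction.

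So \eqref{art} holds strictly for large $m$. The flux depends continuously on the control, so $u^m$ is an interior point of $\mathcal U_m$. Therefore it is a local minimizer of $\J_m$. \qed

\section{Proof of Main Theorem \ref{T1}}

Lemma \ref{L2} gives the convergence of the states and, along a subsequence, of the flux pairs. In particular $\sigma_i^m\to\sigma_i$ uniformly.

By \eqref{q}, the function $K_m'(w_i^m)p_i^m-\dx q_i^m$ is bounded in $X$. Multiply it by $\tanh(kp_i^m)$ and integrate by parts. Since $q_i^m\in Y_0$ and $q_i^m\dx p_i^m\ge0$, letting $k\to\infty$ yields
\begin{equation}\label{L1b}
\int_\Omega K_m'(w_i^m)|p_i^m|\,dx\le C.
\end{equation}
Thus $q_i^m$ is bounded in $W^{1,1}(\Omega)$, hence uniformly bounded and relatively compact in $X$. By \eqref{stat}, $p_i^m$ is bounded in $W^{1,\infty}(\Omega)$, so it converges uniformly. We can now extract $q_i$ and $\theta_i$, and the identity in \eqref{lim2} follows. At every point,
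\[
\underline\chi(\sigma_i)\le\liminf\chi_m(\sigma_i^m)\le\limsup\chi_m(\sigma_i^m)\le\overline\chi(\sigma_i).
\]
Fatou's lemma gives the bounds in \eqref{lim2}.

Let $I\subset O_i$ be a compact interval. For large $m$, both $K_m(w_i^m)$ and $K_m'(w_i^m)$ vanish on $I$. By \eqref{q}, $q_i^m$ is bounded in $H^1(I)$. By \eqref{AC}, $\dx\sigma_i^m$ converges uniformly on $I$. Therefore
\begin{equation}\label{loc}
q_i^m\to q_i\text{ in }C(I),\qquad\sigma_i^m\to\sigma_i\text{ in }C^1(I).
\end{equation}
This gives \eqref{lim1} and the boundary values of $q_i$. Finally, \eqref{lim3} follows from Lemma \ref{L1}(ii). \qed

\section{Proof of Main Theorem \ref{T2}}

Choose $d>0$ such that $S_\infty$ is affine on $[s-2d,s]$, with slope $\nu^{-2}\chi_-$, where $\chi_-\in\{0,1\}$. If $|s|\ne1$, we also require that this interval avoids $\pm1$. Put $\chi_*:=\overline\chi(s)$ if $\chi_-=0$, and $\chi_*:=\underline\chi(s)$ if $\chi_-=1$. Then $\vartheta$ lies strictly between $\chi_-$ and $\chi_*$. Along a subsequence there are $s_m\to s$ with $\chi_m(s_m)\to\chi_*$.

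\medskip
\noindent\textbf{Step 1: the data.}
Fix $\ell\in(0,L/3)$ with $3\ell(|s|+d)\le\nu^2/2$, and put $P:=[-\ell,\ell]$ and $I:=[-2\ell,2\ell]$. Take $\eta\in C_c^\infty(-3\ell,3\ell)$ with $0\le\eta\le1$ and $\eta=1$ on $I$, and $\psi\in C_c^\infty(\mathrm{int}\,I)$ with $\psi=1$ near $P$. For $0<\kappa\le d/(4\ell^2)$ define
\begin{gather*}
\bar\sigma:=\eta\cdot\bigl(s-\kappa\dist(x,P)^2\bigr),\qquad\bar w:=\int_0^xS_\infty(\bar\sigma)\,dy,\\
q_*:=\frac{2\kappa\nu^2}{M_u(\vartheta-\chi_-)},\qquad\bar q:=q_*\psi,\\
\bar\theta:=\chi_-+(\vartheta-\chi_-)1_P,\qquad\bar p:=\nu^{-2}\int_0^x\bar\theta\bar q\,dy.
\end{gather*}
Then $|\bar w|\le1/2$. We fix $\kappa$ so small that
\begin{equation}\label{small}
|\bar p|_\infty\,\mathrm{Lip}(g';[-1,1])\le M_w.
\end{equation}
None of these objects depends on $\tau$. Now set
\begin{align*}
w_0&:=\bar w+\tau\bigl(g(\bar w)-\dx\bar\sigma+M_u\bar p\bigr),\\
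w_1^\ad&:=\bar w-M_w^{-1}\bigl(\bar p/\tau+g'(\bar w)\bar p-\dx\bar q\bigr).
\end{align*}
By the choice of $q_*$, the jumps of $\dx^2\bar\sigma$ and $M_u\dx\bar p$ at $\pm\ell$ agree. So $w_0\in C^1(\overline\Omega)$, and $|w_0|<1$ for small $\tau$.

The control $\bar u:=[-\bar p,0,\dots,0]$ has first state $\bar w$, first flux $\bar\sigma$ and first adjoint flux $\bar q$. For $i\ge2$, let $w_i^\ad$ be the $i$-th component of its singular state.

\medskip
\noindent\textbf{Step 2: verification of (K1) and (K2).}
We take $N=1$, $I_1=I$ and $e_1=1$. Let $u$ be close to $\bar u$, with $\sigma_1\le s$ on $I$. Then $|w_1|<1$ on $\overline\Omega$, and $\sigma_1\ge s-2d$ on $I$. Apply Lemma \ref{L3} to the part of the cost belonging to $i=1$. By \eqref{small}, the last term of \eqref{exp} is absorbed by $\frac{M_w}2|v|_X^2$. The parts belonging to $i\ge2$ vanish at $\bar u$. Hence
\begin{align*}
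&\J_\infty(u)-\J_\infty(\bar u)-\frac{M_u}2|u-\bar u|_\X^2\\
&\qquad\ge\int_I\bar q\,\bigl(S_\infty(\sigma_1)-S_\infty(\bar\sigma)-\nu^{-2}\bar\theta(\sigma_1-\bar\sigma)\bigr)\,dx
=\frac{2\kappa}{M_u}\int_P(s-\sigma_1)\,dx\ge0.
\end{align*}
This is (K1). Next, $Z_1=P$. On $P$ we have $\bar B=\dx^2\bar\sigma-M_u\dx\bar p=-M_u\nu^{-2}\vartheta q_*$, and so
\[
\bar B+M_u\nu^{-2}\chi_*\bar q=2\kappa\,\frac{\chi_*-\vartheta}{\vartheta-\chi_-}>0.
\]
This is (K2). By the Key-Theorem, $\bar u$ is a limit of local minimizers with fixed data. It has the required properties on $P$.

\medskip
\noindent\textbf{Step 3: failure of (C1) or (C2).}
Let $\varphi\in C_c^\infty(\mathrm{int}\,I)$. If $|s|>1$, then $|\bar\sigma|>1$ on $I$, and the residual of (C1) tested by $\varphi$ is
\[
\int_I(\nu^2\dx\bar p-\bar q)\,\dx\varphi\,dx=(\vartheta-1)q_*\int_P\dx\varphi\,dx.
\]
If $|s|<1$, then $|\bar\sigma|<1$ on $I$, and the residual of (C2) is $\nu^{-2}\vartheta q_*\int_P\varphi\,dx$. In either case, fix $\varphi$ for which the residual is not zero.

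With the derivatives moved onto $\varphi$, the residual is continuous in $(u,w_0,w^\ad)$. So is the first flux, in the uniform norm. Hence the condition fails for all controls in a small closed ball around $\bar u$ and all nearby data. For such data, after shrinking the neighborhood, the Key-Theorem gives local minimizers in this ball for infinitely many $m$. Any of their weak cluster points violates the condition. \qed

\section{Proof of Main Theorem \ref{T3}}

Local minimizers are stationary, so (III-B) implies (III-C). It remains to show that (III-A) implies (III-B), and that (III-C) fails when (III-A) fails.

\medskip
\noindent\textbf{The cases $j=1,2$.}
We claim that
\begin{equation}\label{equiv}
\text{(R1)}\iff\underline\chi=1\text{ on }\{|s|>1\},\qquad\text{(R2)}\iff\overline\chi=0\text{ on }\{|s|<1\}.
\end{equation}
Let $s_m=f_m'(r_m)+\nu^2r_m$, that is, $r_m=S_m(s_m)$. By Lemma \ref{L1} and its proof, $r_m$ converges to a nonzero number exactly when $s_m$ converges to a number of modulus greater than $1$. Also, $\limsup|f_m'(r_m)|<1$ exactly when $\limsup|s_m|<1$, because either property forces $r_m\to0$. These statements hold along any subsequence, so \eqref{equiv} follows from \eqref{chi}.

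Under (R1), \eqref{lim2} gives $q_i=\nu^2\dx p_i$ on $\{|\sigma_i|>1\}$. Then (C1) follows from \eqref{incl} and \eqref{lim1}. Under (R2), \eqref{lim2} gives (C2).

If (R1) fails, \eqref{equiv} and Lemma \ref{L1} provide $s$ with $|s|>1$ and $\underline\chi(s)<\overline\chi(s)$. If (R2) fails, they provide such an $s$ with $|s|<1$. In both cases Main Theorem \ref{T2} shows that (III-C) fails.

\medskip
\noindent\textbf{The case $j=3$.}
Let $k_m(\lambda)$ be the infimum in (R3), and assume that it tends to $\infty$. Split $\Omega$ into the sets where $|\xi_i^m|<\lambda$, where $|\xi_i^m|>1/\lambda$, and the rest. Using \eqref{L1b} on the rest, we find
\[
\int_\Omega|\xi_i^mp_i^m|\,dx\le\lambda|p_i^m|_\infty\bigl(2L+|\xi_i^m|_X^2\bigr)+\frac C{\lambda k_m(\lambda)}.
\]
Let $m\to\infty$ and then $\lambda\to0$. Since $\xi_i^mp_i^m\to\xi_ip_i$ weakly in $X$, we obtain (C3).

Now let (R3) fail. After a reflection, if necessary, there are $\lambda>0$ and a subsequence of points $r_m>1$ with
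\[
\lambda\le K_m(r_m)\le1/\lambda,\qquad K_m'(r_m)\le C.
\]
By (A3), $r_m\to1$. Take $n=1$, $w_0=0$, and $\tau$ so small that $1/\tau+g(1)>0$. For a constant target $w^\ad$ put
\[
A_m(r):=\frac r\tau+g_m(r),\qquad F_m(r):=\frac{M_w}2(r-w^\ad)^2+\frac{A_m(r)^2}{2M_u}.
\]
The numbers $A_m(r_m)$ and $A_m'(r_m)$ are bounded. So we can fix $w^\ad$ so large that $F_m'(r_m)<0$ for all $m$ in the subsequence.

Let $z_m$ minimize $F_m$ on $[r_m,\infty)$. Then $z_m>r_m$. Since $F_m(z_m)\le F_m(r_m)\le C$, both $z_m$ and $K_m(z_m)$ are bounded. Thus $z_m\to1$, and along a further subsequence $K_m(z_m)\to\xi_*\ge\lambda$.

The constant control $u^m:=A_m(z_m)/M_u$ has the state $z_m$. For $u$ close to $u^m$, the state satisfies $w>r_m$. Moreover $M_uu=A_m(w)-\dx\sigma$, so \eqref{angle} gives $|M_uu|_X\ge|A_m(w)|_X$. Therefore
\[
\J_m(u)\ge\int_\Omega F_m(w)\,dx\ge2LF_m(z_m)=\J_m(u^m),
\]
and $u^m$ is a local minimizer. Its limit is the positive constant $(1/\tau+g(1)+\xi_*)/M_u$, whose state is $1$. Integrating \eqref{AC} shows that every flux pair of the limit has $\int_\Omega\xi\,dx=2L\xi_*>0$. Hence (C3) fails. \qed

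\section{Proof of Main Theorem \ref{T4}}

By \eqref{equiv} there are $s\in(-1,1)$ and, along a subsequence, $s_m\to s$ with $\chi_m(s_m)\to\chi_*>0$. We place infinitely many cells in $\Omega$. In each of them the flux can be pinned at the level $s$ or left free, without affecting the other cells.

\medskip
\noindent\textbf{Step 1: one cell.}
For $l\in\{-1,0,1\}$ put
\[
P_l:=[4l-1,4l+1],\qquad H_l:=[4l-\tfrac32,4l+\tfrac32],\qquad\mu_0:=2,\qquad\mu_{\pm1}:=-1.
\]
The function $\sum_l\mu_l1_{P_l}$ has zero integral and zero first moment. Hence it equals $D''$ for some $D\in W^{2,\infty}(\R)$ supported in $[-5,5]$. Take $\psi\in C_c^\infty(-2,2)$ with $\psi=1$ on $H_0$, and put
\begin{align*}
Q(y)&:=\sum_l\mu_l\psi(y-4l),\\
\Psi(y)&:=-D(y)-\sum_l\frac{\mu_l}2\dist(y,P_l)^2\,\psi(y-4l).
\end{align*}
On $H_l$ we have
\begin{equation}\label{cell}
Q=\mu_l,\qquad\Psi''=-\mu_l,\qquad\Psi+D=-\frac{\mu_l}2\dist(\cdot,P_l)^2.
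\end{equation}
In particular $\Psi\in C_c^\infty(-6,6)$.

\medskip
\noindent\textbf{Step 2: the data.}
Take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on $(-L/2,L/2)$. Let $\tau(|g(0)|+|\dx\eta|_\infty+1)<1$, and put $b:=1/\tau+g'(0)>0$. Choose disjoint intervals $(x_j-6\ell_j,x_j+6\ell_j)\subset(-L/2,L/2)$, $j\in\N$, with
\begin{equation}\label{short}
\nu^{-2}\chi_*b\,\ell_j^2|D|_\infty<1,
\end{equation}
and write $y_j:=(x-x_j)/\ell_j$. For amplitudes $a_j>0$ and $\omega\in\{0,1\}^\N$ define
\begin{align*}
\sigma^\omega&:=s\eta+\sum_ja_j\ell_j^2\,(\Psi+\omega_jD)(y_j),\\
q^\omega&:=\frac1{M_u}\sum_ja_j\Bigl(\frac{2\nu^2}{\chi_*}Q+\omega_jb\,\ell_j^2D\Bigr)(y_j),\\
u_1^\omega&:=-\frac1{M_u}\sum_j\omega_ja_j\ell_jD'(y_j),\qquad u_i^\omega:=0\quad(i\ge2).
\end{align*}
We take the $a_j$ so small and so rapidly decreasing that $\sigma^0$ and $q^0$ are of class $C^\infty$, $|\dx\sigma^0|\le|\dx\eta|_\infty+1$, and $|\sigma^\omega|\le(1+|s|)/2$ for all $\omega$. Set
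\[
w_0:=\tau\bigl(g(0)-\dx\sigma^0\bigr),\qquad w_1^\ad:=M_w^{-1}\dx q^0.
\]
Then $|w_0|<1$. By \eqref{AC} and \eqref{q}, the control $u^\omega$ has first state $0$, first flux $\sigma^\omega$ and first adjoint flux $q^\omega$. Its later states are constants independent of $\omega$, and we take them as $w_i^\ad$ for $i\ge2$.

The map $\omega\mapsto u^\omega$ is continuous and injective, and each $u^\omega$ is Lipschitz. Condition (C1) is void, and (C3) holds because $\xi_1=0$ and $p_i=0$ for $i\ge2$. For $\omega\ne0$ the function $u_1^\omega$ is not constant, although $|\sigma^\omega|<1$ everywhere. This proves (IV-C).

\medskip
\noindent\textbf{Step 3: minimality.}
By Lemma \ref{L2}(i) and \eqref{AC}, there is $\rho_0>0$, independent of $\omega$ and of the $a_j$, such that $|u-u^\omega|_\X\le\rho_0$ implies $|w_1|<1$ and $|\sigma_1|<1$. For such $u$ the state $w_1$ is constant, and $M_u(u_1-u_1^\omega)$ differs from $-\dx(\sigma_1-\sigma^\omega)$ by a constant. Since $w_1^\ad$ and $u_1^\omega$ have zero mean,
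\begin{equation}\label{grow}
\begin{aligned}
\J_\infty(u)-\J_\infty(u^\omega)&-\frac{M_u}2|u-u^\omega|_\X^2\ge\int_\Omega\dx u_1^\omega\,(\sigma_1-\sigma^\omega)\,dx\\
&=\frac1{M_u}\sum_{j,l}\omega_ja_j\mu_l\int_{x_j+\ell_jP_l}(s-\sigma_1)\,dx.
\end{aligned}
\end{equation}
Decrease the $a_j$ so that $M_w|w_1^\ad|_X^2\le M_u\rho_0^2$. Then $\J_\infty(u)\le\J_\infty(0)$ implies $|u|_\X\le\rho_0$, and \eqref{grow} with $\omega=0$ gives $u=0$. This proves (IV-A).

Let $\omega$ have finitely many nonzero entries. We apply the Key-Theorem to $u^\omega$, with the intervals $x_j+\ell_jH_l$ for $\omega_j=1$ and the signs $\sgn\mu_l$. By \eqref{cell}, $u^\omega$ satisfies the constraints, and its contact sets are $x_j+\ell_jP_l$. Condition (K1) follows from \eqref{grow}. On the contact sets $\bar B=\dx^2\sigma^0=-a_j\mu_l$, so
\[
\bar B+M_u\nu^{-2}\chi_*q^\omega=a_j\bigl(\mu_l+\nu^{-2}\chi_*b\,\ell_j^2D(y_j)\bigr).
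\]
By \eqref{short} this has the sign of $\mu_l$, which is (K2).

Hence the distance from $u^\omega$ to the set of local minimizers of $\J_m$ tends to zero along our subsequence. This property is closed in $\X$, and the finitely supported $\omega$ are dense in $\{0,1\}^\N$. This proves (IV-B). \qed

\section{Proof of Main Theorem \ref{T5}}

For $f_m\in C^3(\R)$, \eqref{chi} gives $\chi_m'=-\nu^2f_m'''(S_m)/(\nu^2+f_m''(S_m))^3$. For a bell-shaped family we therefore have
\begin{equation}\label{bell}
s\chi_m'(s)\ge0,\qquad\int_\R|\chi_m'|\,ds\le2,
\end{equation}
and (R4) is equivalent to
\begin{equation}\label{R4}
\inf\{|\chi_m'(s)|:\lambda\le\chi_m(s)\le1-\lambda\}\to\infty\quad\text{for every }\lambda\in(0,\tfrac12).
\end{equation}

\paragraph{Sufficiency in (V-A).}
Let local minimizers $u^m$ converge as in Main Theorem \ref{T1}. We fix $i$ and omit it from the notation. Let $x_0\in O$ satisfy $|\sigma(x_0)|=1$ and $\sigma(x_0)q(x_0)<0$. It suffices to show that $\theta\in\{0,1\}$ a.e.\ near $x_0$.

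By \eqref{loc} and \eqref{bell}, there are a compact neighborhood $I\subset O\cap\Omega$ of $x_0$, which we take to be an interval, and $c>0$ such that, for large $m$,
\begin{equation}\label{neg}
q^m\chi_m'(\sigma^m)\le-c\,|\chi_m'(\sigma^m)|\quad\text{on }I.
\end{equation}

We need variations of the flux which do not change the state near the obstacle. Suppose first that $O\ne\overline\Omega$. Then $w$ is not constant on the component of $O$ containing $x_0$, so $|\sigma|>1$ somewhere in that component. Since $\sigma\in C^1(O)$ and $|\sigma(x_0)|=1$, the component contains a compact interval $I'$ on which $|\sigma|>1$ and $\dx\sigma\ne0$. Shrink $I$ so that $I\cap I'=\emptyset$. Choose $\varphi\in C_c^\infty(\mathrm{int}\,I)$ equal to $1$ on an interval $V$ around $x_0$, and $\psi\in C_c^\infty(\mathrm{int}\,I')$ with $\int_\Omega\psi\,dx=1$.

By \eqref{lim3}, $\int_\Omega\chi_m(\sigma^m)\psi\,dx\to1$. For large $m$, the implicit function theorem thus gives a $C^1$-function $\alpha_m$ with $\alpha_m(0)=0$ and $|\alpha_m'(0)|\le C$, such that $\phi_t:=t\varphi+\alpha_m(t)\psi$ satisfies
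\[
\int_\Omega\bigl(S_m(\sigma^m+\phi_t)-S_m(\sigma^m)\bigr)\,dx=0\quad\text{for small }|t|.
\]
Replace $\sigma^m$ by $\sigma^m+\phi_t$, keeping $w^m(L)$ and the other time steps fixed. The state changes only on the convex hull of $I\cup I'$, a compact subset of $O$. If $O=\overline\Omega$, no correction is needed, and we take $\alpha_m=0$ and $I'=\emptyset$.

In both cases $K_m$ does not contribute to the variation for small $|t|$. Hence \eqref{exp}, \eqref{stat} and local minimality give
\[
0\le C|\phi_t|_Y^2+\int_\Omega q^m\bigl(S_m(\sigma^m+\phi_t)-S_m(\sigma^m)-S_m'(\sigma^m)\phi_t\bigr)\,dx.
\]
Divide by $t^2$, let $t\to0$ with $m$ fixed, and use \eqref{neg}. We obtain
\begin{equation}\label{BV}
c\int_V|\chi_m'(\sigma^m)|\,dx\le C+C\int_{I'}|\chi_m'(\sigma^m)|\,dx\le C.
\end{equation}
The last step uses the substitution $s=\sigma^m(x)$ and \eqref{bell}.

By \eqref{loc}, $\dx\sigma^m$ is bounded on $V$. So $\chi_m(\sigma^m)$ is bounded in $W^{1,1}(V)$, and it converges to $\theta$ strongly in $L^1(V)$. By \eqref{R4} and \eqref{BV}, the measure of $V\cap\{\lambda\le\chi_m(\sigma^m)\le1-\lambda\}$ tends to zero for every $\lambda$. Therefore $\theta\in\{0,1\}$ a.e.\ in $V$.

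\paragraph{Proof of (V-B).}
Suppose that, along a subsequence,
\begin{equation}\label{corner}
s_m\to1,\qquad\chi_m(s_m)\to\vartheta\in(0,1).
\end{equation}
By Lemma \ref{L1} and the intermediate value theorem, such points always exist, for instance with $\vartheta=1/2$. Let $n=1$ and $P:=[-L/2,L/2]$, and put
\[
\bar\sigma:=1-\frac4{L^2}\dist(x,P)^2,\qquad\sigma^m:=s_m\bar\sigma,\qquad w^m:=\int_0^xS_m(\sigma^m)\,dy.
\]
By Lemma \ref{L1}, $w^m\to0$ in $C^1(\overline\Omega)$ and $\chi_m(\sigma^m)\to\bar\theta:=\vartheta1_P$ in $X$.

Take $Q\in C_c^\infty(\Omega)$ with $Q(0)<0$ and $Q(\pm L/2)>0$. For $\kappa\in(0,1]$ and $b:=1/\tau+g'(0)$ put
\[
\bar q:=\kappa Q,\qquad\bar p:=\nu^{-2}\int_0^x\bar\theta\bar q\,dy,\qquad w^\ad:=M_w^{-1}(\dx\bar q-b\bar p).
\]
Fix $\tau$ so small that $w_0:=\tau(g(0)-\dx\bar\sigma+M_u\bar p)$ satisfies $|w_0|<1$ for all such $\kappa$.

By the Lax--Milgram theorem there is a solution $(p^m,q^m)\in Y\times Y_0$ of
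\[
\nu^2\dx p^m=\chi_m(\sigma^m)q^m,\qquad\bigl(\tfrac1\tau+g'(w^m)\bigr)p^m-\dx q^m=M_w(w^m-w^\ad).
\]
Testing by $p^m$ bounds $p^m$ in $X$. The equations then bound $(p^m,q^m)$ in $Y\times Y_0$. Every weak cluster point solves
\[
\nu^2\dx p=\bar\theta q,\qquad bp-\dx q=-M_ww^\ad.
\]
The difference of two solutions of this system satisfies $b|p|_X^2+\nu^{-2}\int_\Omega\bar\theta q^2\,dx=0$, so $p=0$ and then $q=0$. Thus the only solution is $(\bar p,\bar q)$. Consequently $q^m\to\bar q$ uniformly and $p^m\to\bar p$ in $Y$.

Now put
\[
w_0^m:=w^m+\tau\bigl(g(w^m)-\dx\sigma^m+M_up^m\bigr),
\]
so that $w_0^m\to w_0$ in $Y$. For large $m$, the control $u^m:=-p^m$ has state $w^m$ and is stationary. Its limit has $\sigma=1$, $q<0$ and $\theta=\vartheta$ near $x=0$. So (C4) fails.

\paragraph{Necessity in (V-A).}
Let the family be bell-shaped and let \eqref{R4} fail. Along a subsequence there are $s_m$ with $\chi_m(s_m)\to\vartheta\in(0,1)$ and $|\chi_m'(s_m)|\le C$. The monotonicity in \eqref{bell} and Lemma \ref{L1}(i) force $|s_m|\to1$. After a reflection we may assume \eqref{corner}. We show that the controls $u^m$ just constructed are local minimizers if $\kappa$ is small and $m$ is large.

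For large $m$ we have
\begin{equation}\label{negpart}
\int_\Omega[q^m\chi_m'(\sigma^m)]^-\,dx\le C_1\kappa,\qquad|p^m|_\infty\le C_1\kappa,
\end{equation}
with $C_1$ independent of $\kappa$ and $m$. The second bound, and the same bound for $|q^m|_\infty$, follow from uniform convergence. For the first bound we distinguish three regions.
\begin{itemize}
\item On $P$, the factor $\chi_m'(\sigma^m)=\chi_m'(s_m)$ is bounded.
\item On a fixed neighborhood of $\pm L/2$ we have $q^m>0$ and $\chi_m'(\sigma^m)\ge0$, so the integrand vanishes.
\item On the two remaining intervals $|\dx\sigma^m|$ is bounded away from zero. There the integral of $|\chi_m'(\sigma^m)|$ is bounded by \eqref{bell}.
\end{itemize}

Let $\tilde u$ be close to $u^m$, let $v$ and $\phi$ be as in Lemma \ref{L3}, and put
\[
E:=\frac{M_u}2|\tilde u-u^m|_X^2+\frac{M_w}2|v|_X^2.
\]
Both states take values in $(-1,1)$, so \eqref{AC} gives $|\phi|_\infty^2\le CE$. By \eqref{exp}, \eqref{stat}, Taylor's formula and \eqref{negpart}, as $\tilde u\to u^m$ with $m$ fixed,
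\begin{align*}
\J_m(\tilde u)-\J_m(u^m)&\ge E-C|p^m|_\infty|v|_X^2+\frac1{2\nu^2}\int_\Omega q^m\chi_m'(\sigma^m)\phi^2\,dx-o(E)\\
&\ge\bigl(1-C_2\kappa-o(1)\bigr)E.
\end{align*}
Here $C_2$ is independent of $\kappa$ and $m$. For $\kappa<1/C_2$, the $u^m$ are therefore strict local minimizers, and their limit violates (C4).

\paragraph{Proof of (V-C).}
Let $n=1$. Take $\eta,Q\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, $\eta=1$ near $0$, and $Q(0)<0$. For $\tau(|g(0)|+|\dx\eta|_\infty)<1$ and $k\in\N$ put
\[
w^\ad:=M_w^{-1}\dx Q,\qquad w_0^{(k)}:=\tau\bigl(g(0)-(1-\tfrac1k)\dx\eta\bigr).
\]
For these data the control $0$ has singular state $0$ and flux $(1-\frac1k)\eta$. Nearby controls have constant states, and $w^\ad$ has zero mean. So $0$ is a strict local minimizer of $\J_\infty$.

By the Key-Theorem with $N=0$, we can choose $m_k\uparrow\infty$ and local minimizers $u^k$ of $\J_{m_k}$, for the initial value $w_0^{(k)}$, with $|u^k|_X\le1/k$. Their limit $0$ has $\sigma=\eta$ and $q=Q$. Thus (C5) fails near $x=0$. \qed

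\end{document}
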